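\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bsi}{\bm{\sigma}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bka}{\bm{\kappa}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bom}{\bm{\omega}}

\begin{document}
\title{A Short Derivation of the Distribution of (Peak) Age of Information\\
in $PH/PH/1/1$ and $PH/PH/1/2$ Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akar, Do\u{g}an and Atay used Markov fluid queues to find the steady-state
distributions of the Age of Information (AoI) and the peak AoI (PAoI) in two
single-source systems: the $PH/PH/1/1$ queue with probabilistic preemption, and
the $M/PH/1/2$ queue with probabilistic replacement. We give a simpler proof of
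their result. It starts from the known observation that the AoI exceeds $x$ when
no packet has been both generated and received in the last $x$ time units. We show
that the finite Markov chain describing this time window also yields the PAoI, so
that no tagged packet or model of an AoI cycle is needed. The two tail
probabilities are $\bpi e^{Kx}\one$ and $\bpi e^{Kx}\bm d/(\bpi\bm d)$, where $\bpi$
is the stationary vector of the queue, $K$ is an explicit subgenerator, and $\bm d$
lists the service completion rates. The original fluid formulas follow by
subtracting block rows of $K$. The two tail formulas also hold for the single-buffer
queue with phase-type renewal arrivals.
\end{abstract}

\section{Introduction}
Consider a source that reports its status to a monitor by passing time-stamped
packets to a single server. Some packets are discarded. The others, called
successful, reach the monitor in the order of their arrival. Let $t_j$ and
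$\delta_j$ be the arrival and reception times of the $j^{\text{th}}$ successful
packet. The Age of Information (AoI) \cite{kaul} is the left-continuous process
$\Delta(t)=t-t_j$, $\delta_j<t\le\delta_{j+1}$, and the peak AoI (PAoI) is the
sequence $\Phi_j=\Delta(\delta_j)$. The system starts empty, and
$\Delta(t)=\Delta(0)+t$ up to time $\delta_1$, with $\Delta(0)\ge0$ given. The
quantities of interest are
\begin{equation}\label{limits}
F_\Delta(x)=\lim_{t\to\infty}\Pr\{\Delta(t)\le x\},\qquad
F_\Phi(x)=\lim_{j\to\infty}\Pr\{\Phi_j\le x\},\qquad x\ge0,
\end{equation}
and their densities $f_\Delta$ and $f_\Phi$. Throughout, the interarrival times and
the service times are two independent i.i.d.\ sequences, with phase-type (PH)
distributions that have no mass at zero. We study two queues.
\begin{enumerate}[(i)]
\item The $PH/PH/1/1/P(p)$ queue has no waiting room. An arrival that finds the
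server busy preempts the packet in service with probability $p\in[0,1]$, and is
discarded otherwise.
\item The $PH/PH/1/2/R(r)$ queue has one waiting place and no preemption. An arrival
that finds this place taken replaces its occupant with probability $r\in[0,1]$, and
is discarded otherwise. With Poisson arrivals, the queue is written $M/PH/1/2/R(r)$.
\end{enumerate}
Preempted and replaced packets are discarded.

Small buffers with exponential service are analyzed in \cite{costa}. The reference
\cite{inoue} expresses the AoI distribution of a general system through those of the
system time and the PAoI. Akar, Do\u{g}an and Atay \cite{ada} treat queue (i), and
queue (ii) with Poisson arrivals. Their main result, Theorems~2 and~4 of \cite{ada},
states that the AoI and the PAoI are matrix exponential, and writes their densities
in terms of a Markov fluid queue whose paths contain copies of the AoI cycles. For
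queue (ii), a second fluid queue is solved first to find the waiting time.

The simplest approach known to us that gives both distributions for models of this
kind is the absorbing Markov chain (AMC) method of \cite{gamgam}, presented in detail
in \cite{erlang}. It tags a packet, finds the state that this packet sees on arrival,
and follows it until it is discarded or its AoI cycle ends. The PAoI is obtained by
conditioning on success, and the AoI by Palm inversion. A further similarity
transformation is used in \cite{erlang} to reach a PH representation.

Another line of work looks at a time window. The authors of \cite{champati} describe
the event $\Delta(t)>x$ through the first packet to arrive from time $t-x$ on, and
\cite{gossip} identifies the age in gossip networks with a first passage time. The
reference \cite[Eq.~(20)]{cao} notes that the stationary AoI is distributed as the
time until a newly generated packet is received, and uses this for bounds. Closest
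to the present paper is \cite[Eq.~(12)]{parallel}, where packets are labeled old or
fresh to compute the mean AoI of unreliable parallel servers. The PAoI is handled
there by a separate construction with a tagged packet. The window identity and the
labels used below are thus due to these works. Our contributions are the following.
\begin{itemize}
\item We obtain the PAoI distribution from the same chain and the same initial vector
as the AoI distribution, and prove that both limits in \eqref{limits} exist
(Theorem~\ref{main}). The proof uses no fluid queue and no waiting time distribution.
It also drops the tagging, arrival-state distribution, conditioning and Palm
inversion of the AMC method. The gain is in the argument: our matrices are smaller
than those of \cite{ada} by only one state.
\item We recover the exact formulas of Theorems~2 and~4 of \cite{ada}, for all $p$
and $r$ (Theorems~\ref{bufferless} and~\ref{buffered}). Fluid equations and the
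waiting time appear only at this stage, because those formulas are stated in terms
of them.
\item Theorem~\ref{main} allows PH arrivals in queue (ii), a case that is set aside
in \cite{ada}.
\end{itemize}
Section~2 collects the background. Section~3 contains the proofs, Section~4 checks
the formulas against published values, and Section~5 concludes.

\section{Preliminaries}
\subsection{Notation}
Vectors are in bold, $\one$ is a column of ones, $I$ is an identity matrix, and
$\otimes$ is the Kronecker product. Commas separate the blocks of a row, and
semicolons those of a column. A matrix is stable if its eigenvalues have negative
real parts. The indicator of an event is written $1\{\cdot\}$.

\subsection{Markov Chains and Phase-type Distributions}
Apart from the strong Markov property, we use two textbook facts about finite chains.
\begin{enumerate}[(F1)]
\item If some state of a continuous-time chain is reachable from every state, then
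the distribution of the chain converges, from any start, to its unique stationary
vector. The same holds in discrete time if some state is reachable from every state
in exactly two steps \cite{norris}.
\item Suppose that certain transitions occur, at times $\delta_1<\delta_2<\cdots$,
with a rate $d(s)$ determined by the state at time $s$. If $Y$ is a left-continuous
process adapted to the history of the system, and $\varphi$ is bounded and
measurable, then \cite{bremaud}
\[
E\sum_{j:\,\delta_j\le t}\varphi(Y(\delta_j))=\int_0^tE[\varphi(Y(s))\,d(s)]\,ds .
\]
\end{enumerate}
The absorption time of a chain with initial vector $\bm\beta$ and stable subgenerator
$B$ has the distribution $PH(\bm\beta,B)$. Its tail is $\bm\beta e^{Bx}\one$, and its
mass at zero is $\beta_0=1-\bm\beta\one$. A distribution with such a tail, where $B$
is stable but no signs are prescribed, is called matrix exponential and is written
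$ME(\bm\beta,B)$. Any tail $\bm g e^{Ax}\bm v$ with $A$ stable and $\bm v\ne\zero$ is
of this kind: choose a nonsingular $Z$ with $Z\one=\bm v$, and put $\bm\beta=\bm gZ$
and $B=Z^{-1}AZ$.

\subsection{Markov Fluid Queues}
This subsection is needed only to state the formulas of \cite{ada}. Let a fluid queue
have diagonal drift matrix $R$, generator $Q$ at positive levels, and generator
$\tilde Q$ at level zero. Its steady-state solution consists of an integrable density
vector $\bm f(x)$, $x>0$, and a vector $\bm c$ of masses at zero, carried by the states
of negative drift. They have total mass one and satisfy the balance equations
\cite{kankaya}
\begin{equation}\label{fluid}
\bm f'(x)R=\bm f(x)Q,\qquad \bm f(0^+)R=\bm c\,\tilde Q .
\end{equation}
When $Q$ contains ME parameters, as it may in \cite{ada}, these equations define the
solution. Both AoI models of \cite{ada} have the form
\begin{equation}\label{shape}
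Q=\begin{bmatrix}A&-A\one\\ \zero&0\end{bmatrix},\qquad
\tilde Q=\begin{bmatrix}\zero&\zero\\ \bom&-1\end{bmatrix},\qquad
R=\begin{bmatrix}I&\zero\\ \zero&-1\end{bmatrix},
\end{equation}
with $A$ stable and $\bom\one=1$. Write $\bm f=[\bm f_+,f_-]$ and $\bm c=[\zero,c]$.
Then \eqref{fluid} reads $\bm f_+'=\bm f_+A$, $f_-'=\bm f_+A\one$ and
$\bm f(0^+)=c\,[\bom,1]$. Hence
\begin{equation}\label{solution}
\bm f_+(x)=c\,\bom e^{Ax},\qquad f_-(x)=\bm f_+(x)\one ,
\end{equation}
where $c\neq0$ is fixed by the total mass.

\section{Queueing Models for the AoI and PAoI Processes}
Let the interarrival time be $PH(\bm\tau,T)$ of order $k$, and the service time
$PH(\bsi,S)$ of order $\ell$. Put $\bka=-T\one$ and $\bnu=-S\one$.

\subsection{One Chain for Both Processes}
The state $X(t)$ of either queue consists of the number of packets, the arrival phase
and, if the server is busy, the service phase. It is a finite Markov chain, which we
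take right-continuous. Fix a phase $i$ with $\tau_i>0$, and let $o$ be the empty state
with arrival phase $i$. From any state, with positive probability, all packets present
are served before the next arrival. From any empty state, with positive probability,
the next arrival restarts the arrival phase at $i$ and is served before that phase ends.

Thus $o$ is reachable from every state. Since a reception leaves at most one packet
behind, the embedded chain $X(\delta_j)$ can reach $o$ from each of its states in
exactly two steps. Therefore (F1) applies to both chains. Let $\bpi_n$ be the part of
the stationary vector of $X(t)$ that corresponds to $n$ packets.

At a fixed time $s$, call the packets in the system \emph{old}, and all later arrivals
\emph{fresh}. The labels have no effect on the operation of the queue. Run the labeled
queue until a fresh packet is received. This is a finite absorbing Markov chain, and
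its subgenerator $K$ is stable because absorption is possible from every state. Its
initial vector $\bpi(s)$ is the distribution of $X(s)$, placed on the states without
fresh packets. Hence $\bpi(s)\to\bpi$ as $s\to\infty$, where $\bpi$ is the stationary
vector padded with zeros.

Let the column $\bm d$ have the entry $\nu_j$ in states with service phase $j$, and
zero in empty states. The throughput $\theta=\bpi\bm d$ is positive, since a state
with a positive completion rate is reachable from $o$.

\begin{theorem}\label{main}
For the $PH/PH/1/1/P(p)$ and $PH/PH/1/2/R(r)$ queues, the limits \eqref{limits} exist
and
\begin{equation}\label{tails}
1-F_\Delta(x)=\bpi e^{Kx}\one,\qquad
1-F_\Phi(x)=\frac{\bpi e^{Kx}\bm d}{\theta},\qquad x\ge0 .
\end{equation}
In particular, the AoI is $PH(\bpi,K)$ and the PAoI is ME-distributed.
\end{theorem}

\begin{proof}
Fix $x$, let $t>x$, and assign the labels at time $t-x$. Up to a null event,
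$\Delta(t)>x$ holds exactly when no fresh packet has been received by time $t$, that
is, when the labeled chain survives for $x$ time units. With $d(t)$ denoting the
service completion rate at time $t$, this gives
\begin{equation}\label{window}
\Pr\{\Delta(t)>x\}=\bpi(t-x)e^{Kx}\one,\qquad
E[1\{\Delta(t)>x\}\,d(t)]=\bpi(t-x)e^{Kx}\bm d .
\end{equation}
Letting $t\to\infty$ in the first identity proves the AoI formula.

Let $N(t)$ count the receptions up to time $t$, and let $N_x(t)$ count those with
$\Phi_j>x$. By (F2) and the second identity in \eqref{window},
\begin{equation}\label{rates}
E[N(t)]/t\to\theta,\qquad E[N_x(t)]/t\to\bpi e^{Kx}\bm d .
\end{equation}
It remains to show that $\Pr\{\Phi_j>x\}$ tends to the ratio of these rates. At most
one packet is left behind at $\delta_j$, so $t_{j+2}>\delta_j$. Thus
$\Phi_{j+3}=\delta_{j+3}-t_{j+2}$ is determined by the evolution after $\delta_j$, and
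its conditional distribution given the past is a fixed function of $X(\delta_j)$.
By (F1) for the embedded chain, there are constants $q$ and $\varepsilon_n\to0$ such
that
\[
\bigl|\Pr\{\Phi_{j+n}>x\mid\text{history up to }\delta_j\}-q\bigr|\le\varepsilon_n,
\qquad j\ge1,\ n\ge3 .
\]
In particular, $\Pr\{\Phi_j>x\}\to q$. The shifted count
$\sum_j1\{\delta_j\le t\}\,1\{\Phi_{j+n}>x\}$ differs from $N_x(t)$ by at most $n$.
Taking its expectation term by term gives
\[
\bigl|E[N_x(t)]-qE[N(t)]\bigr|\le n+\varepsilon_nE[N(t)] .
\]
Divide by $t$, let $t\to\infty$, and then let $n\to\infty$. By \eqref{rates},
$q\theta=\bpi e^{Kx}\bm d$.
\end{proof}

We next write down $K$ for each queue. For pairs (arrival phase, service phase) in
lexicographic order, put
\[
L=T\otimes I+I\otimes S,\quad C=(\bka\bm\tau)\otimes I,\quad
U=I\otimes\bnu,\quad V=I\otimes(\bnu\bsi),\quad \bal=\bm\tau\otimes\bsi .
\]
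Here $L$ governs the phases between arrivals and completions, and $C$ describes an
arrival that leaves the service undisturbed. A completion is described by $U$ if the
server becomes idle, and by $V$ if another service begins. An arrival to an empty
system is described by $\bka\bal$.

To pass to the formulas of \cite{ada}, we will exhibit matrices $M$, $A$ and a row
vector $\bm a$ such that
\begin{equation}\label{intertwine}
MK=AM,\qquad -\bpi K=\bm aM .
\end{equation}
These identities imply $-\bpi Ke^{Kx}=\bm ae^{Ax}M$, so that differentiating
\eqref{tails} yields
\begin{equation}\label{densities}
f_\Delta(x)=\bm ae^{Ax}M\one,\qquad \theta f_\Phi(x)=\bm ae^{Ax}M\bm d .
\end{equation}

\subsection{Bufferless Queues}
The labeled states of the $PH/PH/1/1/P(p)$ queue form three blocks: an old packet in
service, an empty system, and a fresh packet in service. Preemptions have the rate
matrix $P=p(\bka\otimes\one)\bal$. With $Q_{11}=L+(1-p)C$,
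\begin{equation}\label{K1}
K=\begin{bmatrix}Q_{11}&U&P\\ \zero&T&\bka\bal\\ \zero&\zero&Q_{11}+P\end{bmatrix},
\qquad \bpi=[\bpi_1,\bpi_0,\zero],\qquad
\bm d=[\one\otimes\bnu;\ \zero;\ \one\otimes\bnu].
\end{equation}
The order of $K$ is $2k\ell+k$. The stationary equations of the queue are
\begin{equation}\label{bal1}
\bpi_1(Q_{11}+P)+\bpi_0\bka\bal=\zero,\qquad \bpi_1U+\bpi_0T=\zero .
\end{equation}
Let $A$ be $K$ with its upper right block $P$ replaced by zero, and let
$\bom=[\bal,\zero,\zero]$. Then \eqref{shape} is exactly the fluid queue of
\cite[Theorem~2]{ada}, whose sets $\mathcal S_1,\mathcal S_2,\mathcal S_3$ index our
three blocks.

\begin{theorem}[Theorem~2 of \cite{ada}]\label{bufferless}
Let $\bm f=[\bm f_+,f_-]$ be the steady-state density of this fluid queue, and put
$\bm h=[\zero;\one;\one]$ and $\bm b=[\zero;\zero;\one\otimes\bnu]$. The AoI and PAoI
of the $PH/PH/1/1/P(p)$ queue are ME-distributed, with
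\begin{equation}\label{target}
f_\Delta(x)=\frac{\bm f_+(x)\bm h}{\int_0^\infty\bm f_+(y)\bm h\,dy},\qquad
f_\Phi(x)=\frac{\bm f_+(x)\bm b}{\int_0^\infty\bm f_+(y)\bm b\,dy}.
\end{equation}
\end{theorem}

\begin{proof}
Subtract the third block row from the first:
\[
M=\begin{bmatrix}I&\zero&-I\\ \zero&I&\zero\\ \zero&\zero&I\end{bmatrix},\qquad
MK=\begin{bmatrix}Q_{11}&U&-Q_{11}\\ \zero&T&\bka\bal\\
\zero&\zero&Q_{11}+P\end{bmatrix}=AM .
\]
By \eqref{bal1}, $-\bpi K=\gamma[\bal,\zero,-\bal]=\gamma\bom M$, where
$\gamma=p\bpi_1(\bka\otimes\one)+\bpi_0\bka$. So \eqref{intertwine} holds with
$\bm a=\gamma\bom$. Since $M\one=\bm h$ and $M\bm d=\bm b$, equations
\eqref{solution} and \eqref{densities} show that $f_\Delta$ and $f_\Phi$ are constant
multiples of $\bm f_+\bm h$ and $\bm f_+\bm b$. Both densities integrate to one, which
gives \eqref{target}.
\end{proof}

\subsection{Single Buffer Queues}
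For the $PH/PH/1/2/R(r)$ queue, we group the labeled states by the contents of the
server and of the waiting place. The five blocks are (old, old), (old, none),
(old, fresh), (none, none) and (fresh, anything). In the last block the waiting place
can be ignored, because the next reception is that of the fresh packet in service.
Thus
\begin{equation}\label{K2}
K=\begin{bmatrix}
L+(1-r)C&V&rC&\zero&\zero\\
\zero&L&C&U&\zero\\
\zero&\zero&L+C&\zero&V\\
\zero&\zero&\zero&T&\bka\bal\\
\zero&\zero&\zero&\zero&L+C
\end{bmatrix},\qquad \bpi=[\bpi_2,\bpi_1,\zero,\bpi_0,\zero].
\end{equation}
The order of $K$ is $4k\ell+k$. The vector $\bm d$ is zero on the fourth block and
$\one\otimes\bnu$ on the others. Together with Theorem~\ref{main}, this gives both
distributions for PH arrivals.

For the rest of this subsection, let the arrivals be Poisson with rate $\lambda$, as
in \cite{ada}. Then $T=-\lambda$, $L=S-\lambda I$, $C=\lambda I$, $U=\bnu$,
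$V=\bnu\bsi$ and $\bka\bal=\lambda\bsi$. The stationary equations are
\begin{equation}\label{bal2}
\bpi_2S+\lambda\bpi_1=\zero,\qquad
\bpi_2\bnu\bsi+\bpi_1(S-\lambda I)+\lambda\pi_0\bsi=\zero,\qquad
\bpi_1\bnu=\lambda\pi_0 .
\end{equation}
Since $\theta=(\bpi_1+\bpi_2)\bnu$, they give
\begin{equation}\label{pi}
\bpi_1=\theta\bsi(\lambda I-S)^{-1},\qquad \bpi_1+\bpi_2=\theta\bsi(-S)^{-1}.
\end{equation}
Put $\bm w=\lambda(\bpi_1+r\bpi_2)$ and $S_r=S-r\lambda I$.

The statement in \cite{ada} involves the waiting time $W$ of a successful packet. For
every successful packet after the first, $W$ is determined during the preceding
service, which begins with the waiting place empty. We have $W=0$ exactly when nothing
arrives during that service. An arrival $y$ time units after its start gets the
waiting place with probability $r+(1-r)e^{-\lambda y}$. If $x$ time units of service
remain, it keeps the place with probability $e^{-r\lambda x}$. At most one arrival does
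both. Using \eqref{pi}, we obtain
\begin{equation}\label{wait}
\begin{aligned}
\Pr\{W=0\}&=\bsi(\lambda I-S)^{-1}\bnu=\lambda\pi_0/\theta,\\
f_W(x)&=\int_0^\infty\lambda\bigl(r+(1-r)e^{-\lambda y}\bigr)e^{-r\lambda x}\,
\bsi e^{S(y+x)}\bnu\,dy=\bm we^{S_rx}\bnu/\theta,\qquad x>0 .
\end{aligned}
\end{equation}
So $W$ has an ME representation of order $\ell$. Let $ME(\bm\beta,B)$ be any
representation of $W$, and put $\bm\psi=-B\one$. The fluid queue of
\cite[Theorem~4]{ada} is \eqref{shape} with
$\bom=[\bm\beta,\beta_0\bsi,\zero,0,\zero]$ and with $A$ replaced by
\[
A_W=\begin{bmatrix}
B&\bm\psi\bsi&\zero&\zero&\zero\\
\zero&S-\lambda I&\lambda I&\bnu&\zero\\
\zero&\zero&S&\zero&\bnu\bsi\\
\zero&\zero&\zero&-\lambda&\lambda\bsi\\
\zero&\zero&\zero&\zero&S
\end{bmatrix}.
\]
Deleting the first block row and column from $A_W$ or from $K$ leaves the same
matrix, which we call $A_*$.

\begin{theorem}[Theorem~4 of \cite{ada}]\label{buffered}
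Let $\bm f=[\bm f_+,f_-]$ be the steady-state solution of this fluid queue. The AoI
and PAoI of the $M/PH/1/2/R(r)$ queue are ME-distributed, and \eqref{target} holds with
$\bm h=[\zero;\zero;\zero;1;\one]$ and $\bm b=[\zero;\zero;\zero;0;\bnu]$.
\end{theorem}

\begin{proof}
Let $A$ be $K$ with the block $rC$ in position $(1,3)$ replaced by zero. As before,
from each block row with an old packet we subtract the row in which the youngest old
packet is relabeled fresh. That is, $M$ has the block rows
\[
M_1=[I,\zero,-I,\zero,\zero],\quad M_2=[\zero,I,\zero,\zero,-I],\quad
M_3=[\zero,\zero,I,\zero,-I],
\]
and $M_4,M_5$ are those of the identity matrix. Then
\begin{align*}
M_1K&=[S_r,\ \bnu\bsi,\ -S_r,\ \zero,\ -\bnu\bsi]=S_rM_1+\bnu\bsi M_2,\\
M_2K&=[\zero,\ S-\lambda I,\ \lambda I,\ \bnu,\ -S]
      =(S-\lambda I)M_2+\lambda M_3+\bnu M_4,\\
M_3K&=[\zero,\ \zero,\ S,\ \zero,\ \bnu\bsi-S]=SM_3+\bnu\bsi M_5 .
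\end{align*}
The last two block rows of both $MK$ and $AM$ are those of $K$, so $MK=AM$.
By \eqref{bal2},
\[
-\bpi K=[\bm w,\ \lambda\pi_0\bsi,\ -\bm w,\ 0,\ -\lambda\pi_0\bsi]=\bm aM,\qquad
\bm a=[\bm w,\ \lambda\pi_0\bsi,\ \zero,\ 0,\ \zero].
\]
Hence \eqref{densities} holds, with $M\one=\bm h$ and $M\bm d=\bm b$.

It remains to compare $\bm ae^{Ax}/\theta$ with $\bom e^{A_Wx}$. Their first blocks are
$\bm we^{S_rx}/\theta$ and $\bm\beta e^{Bx}$. By \eqref{wait} and
$\bm\beta e^{Bx}\bm\psi=f_W(x)$, the last four blocks of each solve the same initial
value problem,
\[
\bm z'(x)=\bm z(x)A_*+f_W(x)\,[\bsi,\zero,0,\zero],\qquad
\bm z(0)=\Pr\{W=0\}\,[\bsi,\zero,0,\zero],
\]
and therefore coincide. In particular,
$\bom e^{A_Wx}\one=\Pr\{W>x\}+\bm z(x)\one\ge0$, so \eqref{solution} can be normalized
whatever the signs in $(\bm\beta,B)$. Since $\bm h$ and $\bm b$ vanish on the first
block, $f_\Delta$ and $f_\Phi$ are constant multiples of $\bm f_+\bm h$ and
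$\bm f_+\bm b$. This gives \eqref{target}.
\end{proof}

The proof of the main result is complete. Two remarks confirm that the numerical
procedures prescribed in \cite{ada} produce the quantities used above.

\begin{remark}
In \cite[Theorem~3]{ada}, $W$ is found from an auxiliary fluid queue with density
$[\bm\phi,f_0,f_1]$ and masses $c_0,c_1$. For that queue, \eqref{fluid} reads
\begin{gather*}
\bm\phi'=\bm\phi S,\qquad f_0'=\lambda f_0-\bm\phi\bnu,\qquad f_1'=-\lambda f_0,\\
\bm\phi(0)=(\lambda c_0+c_1)\bsi,\qquad f_0(0)=\lambda c_0,\qquad f_1(0)=c_1 .
\end{gather*}
Here $\bm\phi$ is a multiple of $\bsi e^{Sx}$, and integrability then determines the
other unknowns. By \eqref{bal2} and \eqref{pi}, the solution is, up to a common factor,
$\bm\phi=\theta\bsi e^{Sx}$, $f_0=\bpi_1e^{Sx}\bnu$, $f_1=\bpi_2e^{Sx}\bnu$,
$c_0=\pi_0$, $c_1=\bpi_2\bnu$. The cited theorem gives $W$, before normalization, the
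mass $c_0$ at zero and the density $e^{-r\lambda x}(f_0+rf_1)$. This is \eqref{wait}.
\end{remark}

\begin{remark}
Algorithm~1 of \cite{ada} evaluates \eqref{solution} in another basis. It uses a
Householder matrix whose first column is parallel to $\bm u=[\one;-1]$. Let the rows of
$H$ be the transposes of the other columns. Since $QR^{-1}\bm u=Q\one=\zero$, we have
$HQR^{-1}=\hat AH$, where $\hat A$ has the nonzero eigenvalues of $QR^{-1}$, namely
those of $A$. Since $\bm f(0^+)\bm u=0$, we can write $\bm f(0^+)=\bm gH$, and then
$\bm f(x)=\bm ge^{\hat Ax}H$. The boundary condition in \eqref{fluid} and the
normalization form the linear system that the algorithm solves for $\bm g$ and $c$.
\end{remark}

\section{Numerical Examples}
The following checks can be done by hand and play no part in the proofs. First take
the $PH/M/1/1/P(1)$ queue with Erlang-2 interarrival times of mean $1$ and service rate
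$0.5$. The absorption time of \eqref{K1} is a stationary residual interarrival time,
with first two moments $0.75$ and $1$, plus an independent exponential time of mean $2$.
So $E[\Delta]=2.75$ and $E[\Delta^2]=12$, as in \cite[Table~1]{ada}.

Next take the $M/PH/1/2/R(1)$ queue with $\lambda=0.5$ and Erlang-2 service times of
mean $1$. From \eqref{K2}--\eqref{pi}, $1/\theta=2.28$ and
\begin{align*}
\bpi/\theta&=[0.1,\ 0.18,\ 0.4,\ 0.32,\ 0,\ 0,\ 1.28,\ 0,\ 0],\\
(-K)^{-1}\one&=[3.4592;\ 3.324;\ 3.28;\ 3.1;\ 2;\ 1.5;\ 3;\ 1;\ 0.5],\\
(-K)^{-1}\bm d&=[2.64;\ 2.8;\ 2;\ 2;\ 2;\ 2;\ 1;\ 1;\ 1].
\end{align*}
Integrating \eqref{tails} gives $E[\Delta]=7.08824/2.28\approx3.1089$, again as in
\cite[Table~1]{ada}, and $E[\Phi]=3.488$. The latter equals, as it should, the sum of
the mean waiting time $0.208$ from \eqref{wait}, the mean service time $1$, and the
mean time $2.28$ between receptions.

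\section{Conclusions}
In the single-source $PH/PH/1/1/P(p)$ and $PH/PH/1/2/R(r)$ queues, the vector
$\bpi e^{Kx}$ determines both age distributions. The sum of its entries is the tail of
the AoI. Weighting the entries by the service completion rates and dividing by the
throughput gives the tail of the PAoI. For the two models of \cite{ada}, the fluid
formulas are the derivatives of these expressions, written in other coordinates.

\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should
one update?'' in \emph{Proc.\ IEEE INFOCOM}, 2012.
\bibitem{costa} M.~Costa, M.~Codreanu, and A.~Ephremides, ``On the age of information in
status update systems with packet management,'' \emph{IEEE Trans.\ Inf.\ Theory},
vol.~62, 2016. arXiv:1506.08637.
\bibitem{inoue} Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for
the stationary distribution of the age of information and its application to
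single-server queues,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~65, 2019.
arXiv:1804.06139.
\bibitem{ada} N.~Akar, O.~Do\u{g}an, and E.~\"U.~Atay, ``Finding the exact distribution
of (peak) age of information for queues of $PH/PH/1/1$ and $M/PH/1/2$ type,''
arXiv:1911.07274.
\bibitem{gamgam} N.~Akar and E.~O.~Gamgam, ``Distribution of age of information in status
update systems with heterogeneous information sources: An absorbing Markov chain-based
approach,'' \emph{IEEE Commun.\ Lett.}, vol.~27, no.~8, pp.~2024--2028, 2023.
\bibitem{erlang} N.~Akar and S.~Ulukus, ``Distribution of age of information in the
Erlang loss system,'' arXiv:2609.39667, 2026.
\bibitem{champati} J.~P.~Champati, H.~Al-Zubaidy, and J.~Gross, ``Statistical guarantee
optimization for AoI in single-hop and two-hop systems with periodic arrivals,''
arXiv:1910.09949, 2019.
\bibitem{gossip} T.~J.~Maranzatto and M.~Michelen, ``Age of gossip from connective
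properties via first passage percolation,'' arXiv:2409.12710, 2024.
\bibitem{cao} D.~Cao, ``A recursive characterization of age of information in G/G/1/C
queues,'' arXiv:2612.28057, 2026.
\bibitem{parallel} ``Age of information in updating systems with unreliable parallel
servers,'' arXiv:2612.19341, 2026.
\bibitem{norris} J.~R.~Norris, \emph{Markov Chains}. Cambridge University Press, 1997.
\bibitem{bremaud} P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}.
Springer, 1981.
\bibitem{kankaya} H.~E.~Kankaya and N.~Akar, ``Solving multi-regime feedback fluid
queues,'' \emph{Stochastic Models}, vol.~24, 2008.
\end{thebibliography}
\end{document}
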